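# On cancellation of set-valued perturbations in metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Metric regularity is known to survive the addition of a set-valued mapping whose Lipschitz constant and diameter are small enough. We ask whether such a perturbation can also create regularity. Call a compact convex set $K\subset\mathbb R^m$ cancellable if, for every continuous single-valued mapping $f$ on a Banach space, regularity of $f+K$ at a point, for all of its values there, implies regularity of $f$. We prove that a planar set is cancellable exactly when its extreme points have zero length, and that a zonoid of any dimension is cancellable exactly when its generating measure is purely atomic. Every polytope is cancellable, and no strictly convex body of dimension at least two is, however small. For continuous mappings and polytope-valued perturbations with small Lipschitz constant, we prove a converse of the stability theorem with the usual bound on the modulus.

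**Keywords** Metric regularity · Set-valued perturbation · Cancellation law · Extreme points · Ekeland's variational principle

**Mathematics Subject Classification (2020)** 49J53 · 49K40 · 52A10 · 52A20

## 1 Introduction

Throughout, $X$ and $Y$ are Banach spaces, and $\mathbb R^m$ carries the Euclidean norm $|\cdot|$ with closed unit ball $\mathbb B$. We write $B(x,r)$ for closed balls, $d(x,C)$ for the distance to a set, $\operatorname{ext}K$ for the set of extreme points of a convex set, and $\mathcal H^1$ for one-dimensional Hausdorff measure. Compact sets are assumed nonempty, and sums of sets are Minkowski sums. A series $\sum T_i$ of compact sets converges absolutely if $\sum_i\max_{z\in T_i}|z|<\infty$. Its sum then consists of all points $\sum z_i$ with $z_i\in T_i$. A set-valued mapping $G$ is Lipschitz on $U$ with constant $k\ge0$ if $d(z,G(x'))\le k\|x-x'\|$ for all $x,x'\in U$ and $z\in G(x)$.

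A mapping $H:X\rightrightarrows Y$ is **metrically regular** at $\bar x$ for $\bar y\in H(\bar x)$ with constant $c>0$ if

$$d(x,H^{-1}(y))\le c\,d(y,H(x)) \tag{1}$$

for all $(x,y)$ near $(\bar x,\bar y)$. Following Uderzo [17], we call $H$ metrically regular at $\bar x$ **for $H(\bar x)$** if (1) holds whenever $\|x-\bar x\|$ and $d(y,H(\bar x))$ are small enough. When $H(\bar x)$ is compact, this is equivalent to regularity at $\bar x$ for every $\bar y\in H(\bar x)$ [17, Proposition 2.1].

We shall verify (1) through the following standard consequence of Ekeland's principle [6], a form of Ioffe's basic lemma [11].

**Proposition 1** *Let $\varphi\ge0$ be continuous on an open set $U\subset X$, and let $\sigma>0$. Suppose that every $x\in U$ with $\varphi(x)>0$ is a limit of points $x'$ satisfying $\varphi(x')+\sigma\|x'-x\|<\varphi(x)$. If $B(x_0,R)\subset U$ and $\varphi(x_0)<\sigma R$, then $\varphi$ has a zero within distance $\varphi(x_0)/\sigma$ of $x_0$.*

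The basic stability result for metric regularity concerns single-valued perturbations.

**Theorem 1** *(Extended Lyusternik–Graves theorem, see [3]) Let $F:X\rightrightarrows Y$ have closed graph and be metrically regular at $\bar x$ for $\bar y$ with constant $c$. If $g:X\to Y$ is Lipschitz near $\bar x$ with constant $k$ and $ck<1$, then $F+g$ is metrically regular at $\bar x$ for $\bar y+g(\bar x)$ with every constant greater than $\frac{c}{1-ck}$.*

Adly, Cibulka and Ngai [1] extended this to set-valued perturbations of small diameter. He and Xu weakened their restriction as follows.

**Theorem 2** *(Theorem 5 in [9]) Let $F,G:X\rightrightarrows Y$ have closed graphs, and let $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$. Suppose that $F$ satisfies (1) on $B(\bar x,a)\times B(\bar y,b)$ and that $G$ is Lipschitz on $B(\bar x,a)$ with constant $k$. If $ck<1$ and $\operatorname{diam}G(\bar x)<b$, then $F+G$ is metrically regular at $\bar x$ for $\bar y+\bar z$ with constant $\frac{c}{1-ck}$.*

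Further results for set-valued perturbations appear in [2, 10] and, under sum-stability assumptions, in [5, 13]. The sharpness of Theorem 1 is studied in [8].

Theorem 1 contains its own converse, since $F=(F+g)-g$. This symmetry is what makes a smooth mapping and its linearization regular simultaneously. Theorem 2 has no such symmetry, because a set cannot be subtracted. It is therefore natural to ask whether regularity of $F+G$ implies regularity of $F$. Example 2 below shows that the answer is negative for general set-valued $F$, and also when the sum is regular for only one of its values. This leads to the following notion.

**Definition 1** A compact convex set $K\subset\mathbb R^m$ is **cancellable** if, for every Banach space $X$, every continuous $f:X\to\mathbb R^m$ and every $\bar x\in X$,

$$f+K\text{ is metrically regular at }\bar x\text{ for }f(\bar x)+K\ \Longrightarrow\ f\text{ is metrically regular at }\bar x\text{ for }f(\bar x). \tag{2}$$

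The name comes from Rådström's law [14]: if $A+K\subset C+K$, with $K$ bounded and $C$ closed and convex, then $A\subset C$. Conic versions, with applications to set-valued calculus, are given in [4]. These laws do not decide (2), because the images of balls under $f$ need not be convex. We know of no earlier study of (2).

In this paper we show that (2) depends on the shape of $K$ and not on its diameter. Our main result is that a planar $K$ is cancellable if and only if $\mathcal H^1(\operatorname{ext}K)=0$. In higher dimensions we obtain a sufficient condition and a necessary one. They coincide for zonoids, but we do not classify all convex bodies there.

The positive results use the fact that a polytope looks, near each of its points, like an arbitrarily small copy of itself. A strictly convex body, by contrast, is flatter than its small copies. We exploit this by constructing a continuous mapping whose values avoid a small copy but can slide along its boundary at unbounded speed.

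## 2 Cancellation of set-valued perturbations

We first prove a converse stability theorem, then construct perturbations that create regularity, and finally combine the two. The following lemma allows a sum of polytopes to be shrunk without losing its local structure.

**Lemma 1** *Let $K=\sum T_i$ be an absolutely convergent series of polytopes in $\mathbb R^m$. For $0<\lambda\le1$ and $N\ge1$, set $P:=\lambda\sum_{i\le N}T_i+\sum_{i>N}T_i$. Then for every $p\in P$ there are $z\in K$ and $\delta>0$ such that*

$$(K-z)\cap\delta\mathbb B\subset P-p. \tag{3}$$

*Proof* Put $c_i:=\lambda$ for $i\le N$ and $c_i:=1$ otherwise. Write $p=\sum c_iz_i$ with $z_i\in T_i$, and take $z:=\sum z_i$. Translating each $T_i$, we may assume that all $z_i$ vanish, so that $p=z=0$.

Let $V$ be the span of the face of $P$ that has $0$ in its relative interior, and let $\pi$ be the orthogonal projection onto $V^\perp$. Then $0$ is an extreme point of $\pi P$, and $V\cap5\rho\mathbb B\subset P$ for some $\rho>0$. Choose $M\ge N$ with $R:=\sum_{i>M}T_i\subset\rho\mathbb B$, and let $A:=\sum_{i\le M}c_iT_i$. We have $P=A+R$ and $K\subset\lambda^{-1}A+R$. Moreover,

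$$a\in\lambda^{-1}A,\quad b\in R,\quad \pi(a+b)=0\quad\Longrightarrow\quad\pi a=\pi b=0, \tag{4}$$

because $\lambda a$ and $\lambda b$ lie in $P$ and have opposite projections. Hence $V\cap5\rho\mathbb B\subset(A\cap V)+(V\cap\rho\mathbb B)$, and Rådström's law gives $V\cap4\rho\mathbb B\subset A$.

The convex cone $C$ generated by $A$ therefore contains $V$. As $A$ is a polytope, $C\cap\eta\mathbb B\subset A$ for some $\eta>0$. By (4) and compactness, there is $\delta\in(0,\rho)$ such that $|\pi a|\le\eta/2$ whenever $a\in\lambda^{-1}A$, $b\in R$ and $|a+b|\le\delta$. For such $a$ and $b$ we have $|a|\le2\rho$, so

$$2\pi a\in C\cap\eta\mathbb B\subset A,\qquad 2(a-\pi a)\in V\cap4\rho\mathbb B\subset A.$$

Averaging gives $a\in A$, and thus $a+b\in P$. □

**Theorem 3** *Let $f:X\to\mathbb R^m$ be continuous, and let $G:X\rightrightarrows\mathbb R^m$ be compact-valued and Lipschitz near $\bar x$ with constant $k$. Suppose that $H:=f+G$ is metrically regular at $\bar x$ for $H(\bar x)$ with constant $c$, where $ck<1$. Assume that one of the following holds on a neighborhood of $\bar x$:*

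*(i) $f$ is Hölder continuous with an exponent greater than $1/2$;*

*(ii) $G(x)=\sum_iT_i(x)$, where $T_i(x)$ is a polytope contained in $k_i\mathbb B$, the mapping $T_i$ is Lipschitz with constant $k_i$, and $\sum k_i<\infty$.*

*Then $f$ is metrically regular at $\bar x$ for $f(\bar x)$ with every constant greater than $\frac{c}{1-ck}$.*

Condition (ii) holds in particular when all values of $G$ are polytopes. No bound on their diameters or numbers of vertices is needed.

*Proof* Fix $0<\sigma<c^{-1}-k$, and choose $c'>c$ with $\kappa:=1-(k+\sigma)c'>0$. Take an open neighborhood $U$ of $\bar x$ on which the assumptions hold, so small that (1) is valid whenever $x\in U$ and $d(y,H(x))$ is sufficiently small.

Let $x\in U$, $z\in G(x)$ and $|u|=1$. For small $t>0$, inequality (1) gives $x_t$ with $\|x_t-x\|\le c't$ and $f(x)+z+tu\in H(x_t)$. Put $h_t:=f(x_t)-f(x)$. Since $G$ is Lipschitz, there is $z_t\in G(x)$ with

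$$|h_t-tu+z_t-z|\le kc't. \tag{5}$$

*Assume (i).* This case is a primal version of the usual scalarization of coderivatives [12]. Fix $y$ and set $\varphi:=|y-f(\cdot)|$. If $\varphi(x)>0$, take $u:=(y-f(x))/\varphi(x)$ and let $z$ maximize $\langle u,\cdot\rangle$ on $G(x)$. By (5), $\langle u,h_t\rangle\ge(1-kc')t$. Since $|h_t|^2=o(t)$,

$$\varphi(x_t)+\sigma\|x_t-x\|\le\varphi(x)-\langle u,h_t\rangle+\frac{|h_t|^2}{2\varphi(x)}+\sigma c't\le\varphi(x)-\kappa t+o(t).$$

Proposition 1 shows that $f$ is metrically regular with constant $1/\sigma$.

*Assume (ii).* Given $0<\varepsilon<\kappa/c'$, choose $N$ and $\lambda\in(0,1]$ with $\lambda\sum_{i\le N}k_i+\sum_{i>N}k_i\le\varepsilon$. The mapping

$$P(x):=\lambda\sum_{i\le N}T_i(x)+\sum_{i>N}T_i(x)$$

is Lipschitz on $U$ with constant $\varepsilon$, and its values lie in $\varepsilon\mathbb B$. Fix $y$ and set $\varphi(x):=d(y-f(x),P(x))$.

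If $\varphi(x)>0$, write $y-f(x)=p+\varphi(x)u$ with $p\in P(x)$ and $|u|=1$. Let $z\in G(x)$ be given by Lemma 1. By (5) and the continuity of $f$, we have $z_t\to z$ as $t\to0$. Thus (3) gives $p_t:=p+z_t-z\in P(x)$ for small $t$, and

$$\varphi(x_t)\le|y-f(x_t)-p_t|+\varepsilon c't\le\varphi(x)-t+(k+\varepsilon)c't<\varphi(x)-\sigma\|x_t-x\|.$$

So Proposition 1 applies to $\varphi$.

Now let $x_0$ be near $\bar x$ and $y$ near $f(\bar x)$. Apply this conclusion successively with numbers $\varepsilon_j>0$ whose sum is small. We obtain points $x_j$ such that

$$|y-f(x_j)|\le\varepsilon_j,\qquad\sigma\|x_j-x_{j-1}\|\le|y-f(x_{j-1})|+\varepsilon_j.$$

The steps have total length at most $(|y-f(x_0)|+2\sum\varepsilon_j)/\sigma$. Hence the iteration stays near $\bar x$ and converges to a point of $f^{-1}(y)$. Letting $\sum\varepsilon_j\to0$, we get $d(x_0,f^{-1}(y))\le|y-f(x_0)|/\sigma$. □

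Without (i) and (ii), the conclusion can fail even for constant $G$. Write points of $\mathbb R^m$ as $(y,t)\in\mathbb R^{m-1}\times\mathbb R$, call $t$ the height, and put $e_m:=(0,1)$.

**Theorem 4** *Let $m\ge2$, and let $K\subset\mathbb R^m$ be a compact convex set with*

$$K+\mathbb R_+e_m=E+E', \tag{6}$$

*where $E'\subset\mathbb R^m$ and $E$ is the epigraph of a continuous strictly convex function $g$ on a compact convex set $D\subset\mathbb R^{m-1}$ with nonempty interior. Then there is a continuous $f:\mathbb R^{2m+1}\to\mathbb R^m$ with $f(0)=0$ such that $f+K$ is metrically regular at $0$ for $K$, while $0\notin\operatorname{int}f(U)$ for some neighborhood $U$ of $0$. In particular, $K$ is not cancellable.*

*Proof* We construct $f$ so that $f-K$ is regular. The mapping $-f$ then has the stated properties.

**Step 1. Normalization.** The function $g$ is differentiable at some interior point of $D$. After translations and a shear fixing $e_m$, we may assume that this point is $0$, that $g(0)=0$ and $\nabla g(0)=0$, and that the least height on $K$ is $0$.

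Let $z\in K$ have height $0$. Since $0$ is the unique lowest point of $E$, (6) forces $z\in E'$. Hence the horizontal projection of $z$ is interior to that of $K$. It follows that $K$ has interior points. Otherwise the height would be an affine function on the projection of $K$ with an interior minimum, so it would vanish on $K$, and the compact projection of $K$ would be open.

The vertical line through $z$ therefore meets $\operatorname{int}K$, and $z+\tau e_m\in\operatorname{int}K$ for all small $\tau>0$. By compactness, there are $\tau_0,\delta>0$ and $h\in(0,\tau_0/2)$ such that

$$B(z+\tau_0e_m,\delta)\subset K\quad\text{for all }z\in K\text{ of height at most }2h. \tag{7}$$

By (6) and (7),

$$\text{every point of }E+E'\text{ of height at most }2h\text{ belongs to }K. \tag{8}$$

Fix $z_*\in\operatorname{int}K$ of height at most $h/2$, and decrease $\delta$ so that $B(z_*,\delta)\subset K$. Take $\varepsilon\in(0,1/6]$ with $6\varepsilon\operatorname{diam}K\le h$. As $g$ is convex and $\nabla g(0)=0$, there is a ball $I=B(0,\rho)\subset\mathbb R^{m-1}$, with $0<\rho\le1$, such that $5I\subset\operatorname{int}D$ and $g$ is $\varepsilon$-Lipschitz on $4I$.

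**Step 2. Flattening a small copy of the graph.** Put $\theta_n:=2^{-n-1}$. Given points $A_1,A_2,\ldots\in I$, define functions on $I$ by

$$g_0(y):=\tfrac14g(4y),\qquad g_n(y):=(1+\theta_n)\,g_{n-1}\Big(\frac{y+\theta_nA_n}{1+\theta_n}\Big)-\theta_ng_{n-1}(A_n).$$

Each step dilates the graph about its point above $A_n$. By induction,

$$g_n=\lambda_n\,g\circ\alpha_n+\text{const},\qquad\lambda_n:=\tfrac14\prod_{j\le n}(1+\theta_j)\in[\tfrac14,\tfrac12],$$

where $\alpha_n:I\to4I$ is affine with linear part $\lambda_n^{-1}\mathrm{Id}$. In particular, each $g_n$ is convex and $\varepsilon$-Lipschitz, whence

$$0\le g_{n-1}(y)-g_n(y)\le|y-A_n|. \tag{9}$$

If every $A_j$ is moved by at most $t$, the uniform change $\Delta_n$ of $g_n$ satisfies $\Delta_0=0$ and $\Delta_n\le(1+2\theta_n)\Delta_{n-1}+2\theta_n\varepsilon t$. Since $\prod(1+2\theta_n)<3$, we get

$$\Delta_n\le2\varepsilon t. \tag{10}$$

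We claim that for $n\ge1$ and $0<\eta\le\rho/2$ there is $\gamma_n(\eta)>0$, independent of the points $A_j$, with the following properties.

(a) If $y\in I$ and $|y-A_n|\ge\eta/2$, then $g_{n-1}(y)-g_n(y)\ge\gamma_n(\eta)$.

(b) For all $y\in\frac34I$ and $z\in E$, there is $y'$ with $|y'-y|=\eta/2$ and
$$B\big(z+(y'-y,\ g_n(y')-g_n(y)),\ \gamma_n(\eta)\big)\subset E.$$

The difference in (a) equals
$$\lambda_{n-1}\Big[g(\xi)+\theta_ng(\xi')-(1+\theta_n)g\Big(\frac{\xi+\theta_n\xi'}{1+\theta_n}\Big)\Big]$$
for some $\xi,\xi'\in4I$ with $|\xi-\xi'|\ge\eta$. So (a) follows from strict convexity and compactness.

For (b), let $q(\xi):=(\xi,g(\xi))$ and $t:=\eta/(2\lambda_n)\le\rho$. Since $E+\mathbb R_+e_m=E$, it suffices to treat $z=q(\xi_0)$ with $\xi_0\in D$. Given $\xi\in4I$, choose a unit vector $u$ with $\xi-\xi_0=|\xi-\xi_0|u$. The point $\xi_0+\lambda_ntu$ lies strictly between $\xi_0$ and $\xi+tu\in5I$, so it is interior to $D$. Strict convexity along this line gives

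$$g(\xi_0+\lambda_ntu)-g(\xi_0)<\lambda_n\big(g(\xi+tu)-g(\xi)\big).$$

Thus $q(\xi_0)+\lambda_n(q(\xi+tu)-q(\xi))\in\operatorname{int}E$. The distance from this point to the complement of $E$, maximized over all unit vectors $u$, is a positive continuous function of $(\xi_0,\xi)\in D\times4I$. It therefore has a positive minimum. Taking $\xi=\alpha_n(y)$ and $y'=y+\eta u/2$, with a maximizing $u$, proves (b).

**Step 3. A compact set of parameters.** Put $\eta_1:=\rho/2$ and $\eta_{n+1}:=\min\{\eta_n/2,\gamma_n(\eta_n)/6\}$. Let $L_n\subset\frac14I$ be a finite $\eta_{n+1}$-net of $\frac14I$ containing $0$. Let $\Omega$ consist of the convergent sequences $a\in\prod L_n$ whose limit $\ell(a)$ satisfies

$$|a_n-\ell(a)|\le\eta_n\quad\text{for all }n.$$

In the product topology, $\Omega$ is compact and $\ell$ is continuous.

Number the points of each $L_n$ by $j_n=0,1,\dots$, with $j_n(0)=0$. For sufficiently rapidly decreasing weights $t_n>0$, the map $a\mapsto\sum t_nj_n(a_n)$ embeds $\Omega$ homeomorphically in $\mathbb R$. We identify $\Omega$ with its image, and choose the weights so that

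$$|a-a'|\le\eta_{n+1}\quad\text{whenever }a_j=a'_j\text{ for all }j<n. \tag{11}$$

For $a\in\Omega$ and $w\in\frac12I$, form the functions $g_n$ with $A_n:=w+a_n$, and set $\psi(a,w):=\lim_ng_n(w+\ell(a))$. By (9),

$$0\le g_n(w+\ell(a))-\psi(a,w)\le2\eta_{n+1}\qquad(n\ge0). \tag{12}$$

Hence $\psi$ is continuous. By (10) it is $3\varepsilon$-Lipschitz in $w$, and by (9) we have $\psi(0,0)=0$.

Call $a$ *centered* if $|a_n-\ell(a)|\le\eta_n/2$ for all $n$. For each $w\in\frac12I$, the following hold.

(A) If $a$ is not centered, there is $a'\in\Omega$ with $\ell(a')=\ell(a)$ and $\psi(a',w)>\psi(a,w)+2|a'-a|$.

(B) If $a$ is centered, $|\ell(a)|<\rho/4$ and $z\in E$, there are $a'\in\Omega\setminus\{a\}$ arbitrarily close to $a$ such that
$$B\big(z+(\ell(a')-\ell(a),\ \psi(a',w)-\psi(a,w)),\ |a'-a|\big)\subset E.$$

To prove (A), take $n$ with $|a_n-\ell(a)|>\eta_n/2$, and replace $a_n$ by a point of $L_n$ within $\eta_{n+1}$ of $\ell(a)$. This changes neither the limit nor $g_{n-1}$. By (a) and (9), $g_n(w+\ell(a))$ increases by at least $5\eta_{n+1}$. By (12), $\psi$ increases by at least $3\eta_{n+1}$, and (11) gives (A).

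To prove (B), take $n$ large and apply (b) with $\eta=\eta_n$ and $y=w+\ell(a)$. The resulting point satisfies $y'-w\in\frac14I$. Put $a'_j:=a_j$ for $j\le n$, and choose $a'_j\in L_j$ within $\eta_{j+1}$ of $y'-w$ for $j>n$. Since $a$ is centered, $a'\in\Omega$, and $\ell(a')=y'-w\ne\ell(a)$. Both sequences give the same function $g_n$. By (12), $\psi(a',w)-\psi(a,w)$ differs from $g_n(y')-g_n(y)$ by at most $2\eta_{n+1}$. As $\gamma_n(\eta_n)\ge6\eta_{n+1}$ and $|a'-a|\le\eta_{n+1}$, (B) follows.

**Step 4. Definition of $f$.** We now turn the jumps in (A) into continuous motions. Extend $\ell$ continuously to $\mathbb R$. Let $Q(s,r)$ be the smallest box with sides parallel to the axes that contains $\ell([s-|r|,s+|r|])$. For $p=(s,r,b)\in\mathbb R\times\mathbb R\times\mathbb R^{m-1}$, let $\Lambda(p)$ be the point of $Q(s,r)$ nearest to $b/|r|$ if $r\ne0$, and let $\Lambda(p):=\ell(s)$ if $r=0$. The boxes vary continuously and $Q(s,0)=\{\ell(s)\}$, so $\Lambda$ is continuous.

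With $|\cdot|_1$ denoting the $\ell_1$-norm, define

$$\Gamma(p,a):=2|s-a|+|r|+\big|b-|r|\ell(a)\big|+|\Lambda(p)-\ell(a)|_1,$$

$$\Psi(p,w):=\max_{a\in\Omega}\,[\psi(a,w)-\Gamma(p,a)]. \tag{13}$$

The function $\Psi$ is continuous, and it is $3\varepsilon$-Lipschitz in $w$. For $x=(p,w,v)\in\mathbb R^{2m+1}$ with $w\in\frac12I$ and $v\in\mathbb R$, set

$$f(x):=\big(w+\Lambda(p),\ \Psi(p,w)-|v|\big).$$

Extend $f$ to the whole space by projecting $w$ onto $\frac12I$. We use the norm $\|x\|=|s|+|r|+|b|+|w|+|v|$.

Let $U:=\{x:|w|<\rho/2,\ |\Lambda(p)|<\rho/4\}$. By (12) with $n=0$ and the last term of $\Gamma$, we have $\Psi(p,w)\le g_0(w+\Lambda(p))$ on $U$. Also $\Psi(0,0)\ge\psi(0,0)=0$. Therefore $f(0)=0$, and $f(U)$ lies on or below the graph of $g_0$. In particular, $0\notin\operatorname{int}f(U)$.

**Step 5. Moving into $K$.** Put $\sigma:=\min\{1,\ \delta/(3\operatorname{diam}K),\ \delta/(3\tau_0)\}$. We show that for all $x\in U$ and $z\in K$ there are $x'\ne x$ arbitrarily close to $x$ with

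$$B\big(z+f(x')-f(x),\ \sigma\|x'-x\|\big)\subset K. \tag{14}$$

Fix a maximizer $a$ in (13), and let $\tau>0$ be small.

*Case 1: $z$ has height at least $h$.* Write $z_*-z=(y_*,-t_*)$, so that $t_*\ge h/2\ge3\varepsilon|y_*|$. Replacing $w$ by $w+\tau y_*$ changes $\Psi$ by at most $\tau t_*$. Increasing $|v|$ by a suitable amount in $[0,2\tau t_*]$, we obtain $x'$ with

$$f(x')-f(x)=\tau(z_*-z),\qquad\|x'-x\|\le3\tau\operatorname{diam}K.$$

By convexity, $B(z+\tau(z_*-z),\tau\delta)\subset K$, which gives (14).

*Case 2: $z$ has height less than $h$, and $v\ne0$ or $p\ne(a,0,0)$.* By (7), $B(z+te_m,t\delta/\tau_0)\subset K$ for $0<t\le\tau_0$. It is thus enough to find $x'\ne x$ arbitrarily close to $x$ with

$$f(x')-f(x)=te_m,\qquad t\ge\|x'-x\|/3. \tag{15}$$

If $v\ne0$, decrease $|v|$. Otherwise change $p$ to $p'$ as follows.

- If $b\ne|r|\ell(a)$, move $b$ a distance $\tau$ towards $|r|\ell(a)$. The box $Q$ is unchanged.
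- If $b=|r|\ell(a)$ and $s\ne a$, move $s$ a distance $\tau$ towards $a$ and increase $|r|$ by $\tau$, keeping $b=|r|\ell(a)$. The new box contains the old one.
- If $b=|r|\ell(a)$, $s=a$ and $r\ne0$, decrease $|r|$ by $\tau$, keeping $b=|r|\ell(a)$. Here $\Lambda$ remains equal to $\ell(a)$.

In each situation $p$ moves by at most $3\tau$, and the sum of the first three terms of $\Gamma(\cdot,a)$ decreases by $\tau$. Each coordinate of $\Lambda$ stays fixed or moves towards the corresponding coordinate of $\ell(a)$ without passing it. So the last term of $\Gamma$ decreases by $|\zeta|_1$, where $\zeta:=\Lambda(p')-\Lambda(p)$.

Take $x':=(p',w-\zeta,v)$, which tends to $x$ as $\tau\to0$. The horizontal component of $f$ is unchanged, and

$$\Psi(p',w-\zeta)-\Psi(p,w)\ge\tau+|\zeta|_1-3\varepsilon|\zeta|\ge\tau+|\zeta|/2.$$

Since $\|x'-x\|\le3\tau+|\zeta|$, this proves (15).

*Case 3: $z$ has height less than $h$, $v=0$ and $p=(a,0,0)$.* Now $f(x)=(w+\ell(a),\psi(a,w))$ and $|\ell(a)|<\rho/4$. The sequence $a$ is centered, for otherwise (A) would contradict its maximality in (13).

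Write $z=z_0+z_1$ with $z_0\in E$ and $z_1\in E'$. Apply (B) to $z_0$, and set $x':=((a',0,0),w,0)$. Then $\|x'-x\|=|a'-a|$, and $f(x')$ lies at or vertically above $(w+\ell(a'),\psi(a',w))$. Consequently,

$$B\big(z+f(x')-f(x),\|x'-x\|\big)\subset E+E'.$$

For $a'$ close to $a$, this ball lies below height $2h$. So (8) gives (14).

**Step 6. Regularity.** Fix $y\in\mathbb R^m$ and set $\varphi(x):=d(y,f(x)-K)=d(f(x)-y,K)$. Suppose that $x\in U$ and $\varphi(x)>0$, and apply (14) to the point $z\in K$ nearest to $f(x)-y$. The center of the ball in (14) is at distance $\varphi(x)$ from $f(x')-y$. Hence

$$\varphi(x')\le\max\{0,\ \varphi(x)-\sigma\|x'-x\|\}.$$

Proposition 1, applied with $\sigma/2$, shows that $f-K$ is metrically regular at $0$ for $-K$ with constant $2/\sigma$. □

In the plane, Theorems 3 and 4 together cover every compact convex set.

**Theorem 5** *For a compact convex set $K\subset\mathbb R^2$, the following are equivalent:*

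*(i) $K$ is cancellable;*

*(ii) implication (2) holds for every continuous $f:\mathbb R^5\to\mathbb R^2$;*

*(iii) $\mathcal H^1(\operatorname{ext}K)=0$;*

*(iv) $K$ is the sum of an absolutely convergent series of points, segments and triangles.*

*Proof* The implication (i)⇒(ii) is trivial, and (iv)⇒(i) is Theorem 3 with constant $G$.

(ii)⇒(iii). Suppose that $\mathcal H^1(\operatorname{ext}K)>0$. After a reflection, the extreme points on the lower boundary of $K$ have positive length. This boundary is the graph of a convex function $u$ on a compact interval $J$. Since $u$ is locally Lipschitz inside $J$, the abscissas of these extreme points have positive Lebesgue measure.

Let $u^*$ be the Fenchel conjugate of $u$. The measure $(u^*)''$ has total mass equal to the length of $J$, and its atoms are the lengths of the maximal intervals on which $u$ is affine. So it has a nonzero atomless part $\nu$. Write $u^*=u_1+u_2$ with $u_1,u_2$ finite and convex and $u_1''=\nu$. By [15, Theorem 16.4],

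$$K+\mathbb R_+e_2=\operatorname{epi}u=\operatorname{epi}u_1^*+\operatorname{epi}u_2^*.$$

The interval $D:=\operatorname{dom}u_1^*$ is nondegenerate because $u_1$ is not affine, and it is compact because $D+\operatorname{dom}u_2^*=J$. The closed convex function $g:=u_1^*$ is continuous on this interval. It is strictly convex because $u_1$ is differentiable. Theorem 4 now contradicts (ii).

(iii)⇒(iv). This is a countable version of the classical decomposition of polygons (see [7]). We may assume that $K$ has interior points. Call a finite measure $\mu$ on the unit circle balanced if $\int v\,d\mu(v)=0$. The surface area measure $K\mapsto S_K$ is an additive, weakly continuous bijection from translation classes of planar compact convex sets onto balanced measures [16, Section 8.3]. Its total mass is the perimeter, and its atoms are the edge lengths. Every boundary point of $K$ is extreme or interior to an edge, so (iii) says that $S_K$ is purely atomic.

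The origin lies in the convex hull of the atoms of any nonzero, purely atomic, balanced measure. By Carathéodory's theorem, such a measure dominates a nonzero balanced measure with at most three atoms. Starting from $S_K$, subtract measures $\mu_1,\mu_2,\dots$ of this kind, each time taking at least half the supremum of the available masses. The process terminates or the masses tend to zero. In either case the remainder is zero, since a nonzero remainder would make a fixed positive mass available at every step.

Thus $S_K=\sum\mu_i$. Each $\mu_i$ is the surface area measure of a segment or triangle $T_i$ containing $0$. Their perimeters are summable, and $K$ is a translate of $\sum T_i$. □

Recall that a zonoid is, up to translation, a convex set with support function $u\mapsto\int|\langle u,v\rangle|\,d\mu(v)$. Here $\mu$ is a finite even measure on the unit sphere, called the generating measure [16, Section 3.5].

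**Corollary 1** *Let $K\subset\mathbb R^m$ be compact and convex.*

*(i) If $K$ is the sum of an absolutely convergent series of polytopes, then $K$ is cancellable.*

*(ii) If $K=L+L'$ with $L,L'$ compact and convex, $\dim L\ge2$, and no segment in the relative boundary of $L$, then $K$ is not cancellable.*

*(iii) A zonoid is cancellable if and only if its generating measure is purely atomic.*

*Proof* Part (i) follows from Theorem 3.

For (ii), assume that $0\in L$, and let $W$ be the span of $L$. In $W$, the lower boundary of $L$ is the graph of a strictly convex function. This function is continuous up to the boundary of its domain, since a vertical supporting line meets $L$ in one point only. So Theorem 4 gives a mapping $f_0$ into $W$ that violates (2) for $L$. Then $f(x,\xi):=f_0(x)+\xi$, with $\xi\in W^\perp$, violates (2) for $L$ in $\mathbb R^m$.

It remains to see that $f+K$ is regular. Given $(x,\xi)$ near $0$ and $y$ near $K$, choose $z'\in L'$ with
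$$d(y-z',f(x,\xi)+L)=d(y,f(x,\xi)+K).$$
Then $y-z'$ is near $L$, and $(f+L)^{-1}(y-z')\subset(f+K)^{-1}(y)$. Hence (1) passes from $f+L$ to $f+K$.

For (iii), a purely atomic generating measure represents $K$ as an absolutely convergent series of segments, so (i) applies. Otherwise, let $\mu_0\ne0$ be the atomless part, and let $W$ be a subspace of least dimension with $\mu_0(W)>0$. Then $\dim W\ge2$, and the restriction of $\mu_0$ to $W$ generates a summand $L\subset W$ of $K$. Every proper subspace of $W$ is $\mu_0$-null, so the support function of $L$ is positive and differentiable on $W\setminus\{0\}$. Thus $L$ is a strictly convex body in $W$, and (ii) applies. □

The first example below shows that neither size nor smoothness decides whether a set can be cancelled.

*Example 1* Let $C$ be a closed subset of the unit circle and let $t>0$. By Theorem 5, $t\operatorname{conv}C$ is cancellable exactly when $C$ has length zero. In particular, adding a disc of arbitrarily small radius can make a continuous mapping $\mathbb R^5\to\mathbb R^2$ metrically regular although the mapping is not even open at the reference point. No polygon, of any size, can do this. If $(v_i)$ is dense in the unit circle, the body $\sum2^{-i}[-v_i,v_i]$ has a $C^1$ boundary and is nevertheless cancellable.

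The second example explains the two restrictions in Definition 1.

*Example 2* Let $X=\mathbb R$ and $K=[-1,1]$. For $f\equiv0$, the sum $f+K$ is metrically regular at $0$ for $0$, but $f$ is not. So regularity of the sum for a single value is not enough.

For the Lipschitz set-valued mapping $F(x)=\{x-1,0,x+1\}$, we have $F(x)+K=[x-2,x+2]$ when $|x|\le1$. This sum is metrically regular at $0$ for all of $[-2,2]$, but $F$ is not metrically regular at $0$ for $0$. So Theorem 3 does not extend to arbitrary set-valued $F$.
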